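# Noise Schedule Design for Diffusion Models: The Optimal Error Is Set by the Curvature of Entropy Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Wang and Srikant (2026) choose noise schedules by solving an optimal control problem whose state is the Fisher information $\mathcal J_t$ and whose cost is an upper bound on the Kullback–Leibler (KL) sampling error. We ask what the trajectory of this state says about the error itself. Among targets whose trajectory is close to a prescribed one, the worst error of the best $n$-step schedule is, for large $n$ and up to an absolute constant,
$$\frac{d\Lambda^2}{n},\qquad \Lambda=\frac1{\sqrt d}\int g(t)\sqrt{\|\nabla s_t\|_{L_2}^2-\mathcal J_t^2/d}\;dt .$$
The expression under the root is the deficit in Costa's concavity of entropy power. The upper bound requires knowledge of the trajectory only. The lower bound concerns the law of the output, uses exact scores, and holds even when the schedule is tuned to the target, subject to two mild step-size conditions. If only $\mathcal J_\star\le Kd$ and $\mathbb E\|X_\star\|^2\le d$ are known, the optimal rate is $(d/n)\operatorname{arccosh}^2\sqrt K$, and a sigmoid schedule with $o(n)$ added steps attains it.

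## 1 Introduction

The accuracy of a diffusion sampler depends on how its $n$ steps are spread over the noise levels. Suitable grids give KL error $\tilde{\mathcal O}(d/n)$ in dimension $d$ (Benton et al., 2024; Conforti et al., 2025). Kong et al. (2026) derive such schedules from a scalar control problem. They bound the discretization error by a multiple of $hd\int(2f-\dot{\mathcal J}_t/\mathcal J_t)^2dt$, where $h$ is the step size and $f$ is the drift. Minimizing this functional gives $(d/n)\log^2(Kn)$, with $K=\mathcal J_\star\mathbb E\|X_\star\|^2/d^2$.

These bounds compare path measures, and the law of the output can be much more accurate. For DDPM, Jiao et al. (2025) prove the rate $\tilde{\mathcal O}(d\min\{d,L^2\}/n^2)$, where $L$ is a smoothness parameter. Their lower bound is of order $d/n^2$ and covers the standard schedules. Lower bounds of order $1/n$ are known for the path measure (Chen et al., 2023; Akhtar et al., 2026). It is therefore unclear whether a functional of $\mathcal J_t$ reflects the error that one wants to minimize.

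We ask for the best guarantee that a Fisher information trajectory can support. The last step in the derivation of Kong et al. is the inequality $\mathcal J_t^2\le d\|\nabla s_t\|_{L_2}^2$. We find that the first-order cost is the *gap* in this inequality. Our contributions are as follows.

1. **A Smaller Lagrangian.** For the same sampler, we bound the error by a functional with running cost $\frac h4g^2(\|\nabla s_t\|_{L_2}^2-\mathcal J_t^2/d)$, plus second-order terms. Only the second moment and the Fisher information must be finite.

2. **A Matching Lower Bound for Every Trajectory.** Near any admissible trajectory there is a single target on which all schedules in a broad class have error $\Omega(d\Lambda^2/n)$. In the worst case, knowing the whole target gains at most a constant factor over knowing its Fisher trajectory.

3. **Explicit Schedules.** We find the optimal rate when only $K$ is known. The logarithm of $K$ in the bound of Kong et al. is necessary, and the logarithm of $n$ is not. For the geometric schedule, the first-order error is controlled by the distance of the target from a Gaussian, in place of $d$.

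**General notation.** We write $\varphi_v$ for the density of $\mathcal N(0,vI)$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The symbol $\lesssim$ hides absolute constants.

## 2 Preliminaries and Problem Setup

**Forward process.** A noise schedule is a pair of continuous functions $f\ge0$ and $g>0$ on $[0,T]$. It defines $dX_t=-fX_t\,dt+\sqrt g\,dB_t$ with $X_0=X_\star\sim p_\star$. Let $s_t$ and $\mathcal J_t$ be the score and Fisher information of $X_t$, and put
$$\alpha_t=e^{-\int_0^tf},\qquad V_t=\int_0^t g/\alpha^2 .$$
Then $X_t/\alpha_t$ has density $\rho_{V_t}$, where $\rho_V=p_\star*\varphi_V$.

**Sampler.** Let $h=T/n$, $V_k=V_{kh}$ and $\Delta_k=V_k-V_{k-1}$. The exponential integrator of Kong et al. solves the reverse SDE with the exact score frozen at the start of each step. After division by $\alpha_t$, it reads
$$Y_n\sim\mathcal N(0,V_nI),\qquad Y_{k-1}=Y_k+c_k\nabla\log\rho_{V_k}(Y_k)+\sqrt{\Delta_k}\,Z_k ,\tag{1}$$
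with independent standard Gaussians $Z_k$. Here
$$c_k=\int_{(k-1)h}^{kh}\frac{\alpha_t}{\alpha_{kh}}\,dV_t=(1+\gamma_k)\Delta_k,\qquad 0\le\gamma_k\le e^{hf_{\max}}-1 .$$
Every increasing grid $(V_k)$ is realized by a schedule with $f\equiv0$, for which $\gamma_k=0$. We write $\hat p_\star$ for the law of $Y_0$.

**Assumption 1.** The quantities $\mathbb E\|X_\star\|^2$ and $\mathcal J_\star=\mathcal J_0$ are finite.

**Fisher profile.** Let $J(V)$, $H(V)$ and $N(V)=e^{2H(V)/d}$ be the Fisher information, entropy and entropy power of $\rho_V$. We record the trajectory, independently of the schedule and the dimension, by its *profile*
$$\nu_\star(V)=\frac d{J(V)}-V .$$
The profile of $\mathcal N(0,\sigma^2I)$ is the constant $\sigma^2$. We use the classical facts $H'=J/2$ and $-J'=\|\nabla^2\log\rho_V\|_{L_2}^2\ge J^2/d$ (Costa, 1985; Villani, 2000). Together with the Cramér–Rao inequality, they show that $\nu_\star$ is nondecreasing with values in $[d/\mathcal J_\star,\ \mathbb E\|X_\star\|^2/d]$. Moreover,
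$$g^2\Big(\|\nabla s_t\|_{L_2}^2-\frac{\mathcal J_t^2}d\Big)=d\,\dot V_t^2\,\frac{\nu_\star'}{(V_t+\nu_\star)^2}=-d\,\dot V_t^2\,\frac{N''}{N}.\tag{2}$$

### 2.1 Noise Schedule Optimization

Call $\nu:[0,\infty)\to(0,\infty)$ *admissible* if it is bounded, nondecreasing and $C^1$. Its *length* is
$$\Lambda(\nu)=\int_0^\infty\frac{\sqrt{\nu'(V)}}{V+\nu(V)}\,dV .$$
For $0<\varepsilon<\nu(0)$, let $\mathcal P(\nu,\varepsilon)$ consist of the targets, in any dimension, that satisfy
$$\sup_V|\nu_\star(V)-\nu(V)|\le\varepsilon,\qquad \mathbb E\|X_\star\|^2/d\le\nu(\infty)+\varepsilon .$$

We minimize $\mathrm{KL}(p_\star\|\hat p_\star)$ over the class $\Theta_n$ of schedules with at most $n$ steps such that
$$c_k\le2\Delta_k,\qquad V_k\le2\max\{V_{k-1},1\}.\tag{3}$$
The first condition holds whenever $hf_{\max}\le\log2$. The schedules in Theorems 2 and 3 of Kong et al. satisfy both conditions for large $n$.

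## 3 Main Results

Section 3.1 determines the value of the design problem for each profile, and Section 3.2 gives closed-form schedules. Section 4 outlines the arguments. Full proofs are in Appendices B and C.

### 3.1 The Optimal Control Problem and Its Value

For $W<V$, define the gap between the concave function $N$ and its tangent at $V$ by
$$\Gamma(W,V)=\log\frac{N(V)-(V-W)N'(V)}{N(W)}\ge0 .$$
Let $r_1=V_1\mathcal J_\star/d$, and let $r_k=\Delta_k/V_{k-1}$ for $k\ge2$.

**Theorem 1.** *Under Assumption 1, every schedule with $\max_kr_k\le1$ satisfies*
$$\mathrm{KL}(p_\star\|\hat p_\star)\le\frac{\mathbb E\|X_\star\|^2}{2V_n}+\frac d2\sum_{k=1}^n\Gamma(V_{k-1},V_k)+\frac d2\Big(r_1^2+\sum_{k=2}^nr_k^3+\sum_{k=1}^nr_k\gamma_k^2\Big).$$

On a geometric grid with $f\equiv0$, the last term is $\tilde{\mathcal O}(d/n^2)$. For fixed $(f,g)$ and $h\to0$, Lemma 1 below shows that the middle term is $h/4$ times the integral of (2), up to $o(h)$.

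In the same variables, the running cost of Kong et al. is $d\dot V_t^2(1+\nu_\star')^2/(V_t+\nu_\star)^2$. Theorem 1 thus replaces $(1+\nu_\star')^2$ by $\nu_\star'$. By Cauchy–Schwarz, the new cost is minimized by
$$g(t)\propto\big(\|\nabla s_t\|_{L_2}^2-\mathcal J_t^2/d\big)^{-1/2},$$
and its minimum is of order $d\Lambda^2/n$. Our main result says that this is the order of the actual worst-case error.

**Theorem 2.** *There is an absolute constant $c_\star>0$ such that the following hold for every admissible $\nu$.*

*(a) A schedule chosen from the profile alone achieves*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \inf_{\Theta_n}\ \sup_{p_\star\in\mathcal P(\nu,\varepsilon)}\ \frac nd\,\mathrm{KL}(p_\star\|\hat p_\star)\le\frac12\Lambda(\nu)^2 .$$

*(b) For every $\varepsilon$ and all sufficiently large $n$, there is $p_\star\in\mathcal P(\nu,\varepsilon)$ with*
$$\inf_{\Theta_n}\ \frac nd\,\mathrm{KL}(p_\star\|\hat p_\star)\ge c_\star\Lambda(\nu)^2 .$$
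*Against any single schedule in $\Theta_n$, a target of dimension $O_{\nu,\varepsilon}(n)$ suffices.*

The dimension in (b) grows with $n$, so the result is consistent with $n^{-2}$ rates for a fixed target.

### 3.2 Noise Schedule Design

Suppose we know only that $\nu_-\le d/\mathcal J_\star$ and $\mathbb E\|X_\star\|^2/d\le\nu_+$, and put $K=\nu_+/\nu_-$. The *geometric grid of size $n'$* consists of $n'$ levels in geometric progression from $\nu_-/n'^2$ to $\nu_+n'^2$. We always take $n'\ge C\log(2K)$ for a large absolute constant $C$, so that its ratio is at most $2$.

**Theorem 3.** *Let $K>1$ and $\Lambda_K=\operatorname{arccosh}\sqrt K$. Consider the targets with $\mathcal J_\star\le Kd$ and $\mathbb E\|X_\star\|^2\le d$. For $l\ge2$, define levels $W_k$ by*
$$\frac1{1+W_k}=\frac{\tanh((1-k/l)\Lambda_K)}{\tanh\Lambda_K},\qquad0\le k<l.\tag{4}$$
*Insert into the geometric grid of size $n'$ those $W_k$ that lie in its range. With $f\equiv0$ or $f=g/2$, every such target satisfies*
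$$\mathrm{KL}(p_\star\|\hat p_\star)\le d\,l\log\cosh\frac{\Lambda_K}l+O\Big(\frac{d\log^3(Kn')}{n'^2}\Big).$$
*For $n'=\lceil n^{2/3}\rceil$ and $l=n-n'$, the bound is $(\frac12+o(1))d\Lambda_K^2/n$. Conversely, for large $n$ one such target has error at least $\frac12c_\star d\Lambda_K^2/n$ under every schedule in $\Theta_n$.*

When $f=g/2$, the left side of (4) is $\alpha^2$. Thus (4) is exactly the sigmoid schedule of Jabri et al. (2023), with start $-2\Lambda_K$, end $0$ and temperature $1$.

**Corollary 1.** *Let $\mathcal D$ be the KL divergence from $p_\star$ to the isotropic Gaussian with the same mean and total variance. The geometric grid of size $n$ with $f\equiv0$ gives*
$$\mathrm{KL}(p_\star\|\hat p_\star)\lesssim\frac{\mathcal D\log(Kn)}n+\frac{d\log^3(Kn)}{n^2}.$$
*For a Gaussian mixture with a common isotropic covariance, $\mathcal D$ may be replaced by the entropy of the mixture weights.*

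In particular, $\tilde{\mathcal O}(\mathcal D+\sqrt d)$ steps give constant accuracy without a Lipschitz assumption on the score.

## 4 Proof Sketches for Theorems 1–3

**Proof Sketch for Theorem 1.** We may compare (1) with any Markov chain whose marginals are $\rho_{V_k}$. The true reverse step has average variance $\Delta_k-\Delta_k^2J/d$, whereas (1) uses $\Delta_k$. This mismatch produces the part $\mathcal J_t^2/d$ of the usual bound. Slightly decorrelating consecutive noises removes it at third-order cost per step, and leaves $\Gamma$.

**Proof Sketch for Theorem 2.** Part (a) follows by equidistributing $\Lambda$. Part (b) has three steps.

**Step 1: A Target with the Given Profile.** In dimension $m\asymp Ln/\Lambda^2$, we build a random tree code with $L$ layers. Each layer looks Gaussian above a threshold noise level and is decodable below it. This produces a staircase approximation to $\nu$.

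**Step 2: The Sampler Misses Codewords.** Each layer has two codebooks of equal mass, and the first has a random threshold. A step of length $\Delta$ detects it with probability of order $\sqrt{\Delta/m}$, up to a factor depending on the layer. Our choice of $m$ makes the total probability small, whatever happened in earlier layers.

**Step 3: Accumulation.** The target uses the first codebook in half of the layers, and the sampler uses it in far fewer. This forces $\mathrm{KL}\gtrsim L\asymp m\Lambda^2/n$. A product of independent trees defeats all schedules at once.

**Proof Sketch for Theorem 3.** We bound $\prod_k e^{\Gamma}$ by a product of quadratics in the unknown values $J(W_k)$ and maximize each factor. On the grid (4), the result telescopes. The converse is Theorem 2(b) for a fractional linear profile.

## 5 Conclusion

The Fisher trajectory determines the worst-case value of the schedule design problem up to an absolute constant, through the curvature of entropy power. We have not identified that constant, and $c_\star$ is very small in our proof. The lower bound does not cover schedules that violate (3). We also do not quantify the dimension of the target that defeats all schedules simultaneously.

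## A Additional Related Works

Reeves and Pfister (2025), Aghapour and Bayraktar (2026) and Wainwright (2026) bound sampling errors through the minimum mean-squared error (MMSE) of denoising, which carries the same information as $J$. In our variables,
$$\frac{\mathrm{mmse}'(V)}{V^2}=d\,\frac{\nu_\star'+\nu_\star^2/V^2}{(V+\nu_\star)^2}.$$
Our cost keeps only the term $\nu_\star'$. Equidistributing the square root of a local cost is a familiar design rule (Williams et al., 2024).

The sum of tangent gaps in Theorem 1 is the path KL of the sampler of Bao et al. (2022), whose noise variance is fitted to the target. Theorem 1 obtains this leading term without fitting the variance. Its couplings belong to the family of Song et al. (2021). Comparison chains with the correct marginals also underlie Jain and Zhang (2025) and Jiao et al. (2025).

Phase transitions in the MMSE of layered codes are described by Merhav et al. (2010), and Poisson codebooks by Anantharam and Baccelli (2015). Xun and Price (2026) and Chen et al. (2026) use random codes with hidden thresholds to prove query lower bounds, and the latter explain that each trajectory selects its codeword in time of order $1/d$. Our construction rests on the same phenomenon. Their lower bounds apply to all algorithms, but use an unknown target and approximate scores. Ours applies to (1), with a known target, exact scores and a prescribed profile.

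## B Proofs of the Upper Bounds

In this appendix, $j=J/d=1/(V+\nu_\star)$.

### B.1 The Tangent Gap

**Lemma 1.** *For $0\le W<V$ and $\Delta=V-W$,*
$$\Gamma(W,V)=\int_W^Vj+\log(1-\Delta j(V))=\int_W^V\frac{(v-W)\,\nu_\star'(v)}{(v+\nu_\star(v))(W+\nu_\star(v))}\,dv,\tag{5}$$
$$e^{\Gamma(W,V)}\le(1+\Delta j(W))(1-\Delta j(V))=1+\Delta\,(\nu_\star(V)-\nu_\star(W))\,j(W)j(V).\tag{6}$$

*Proof.* The first identity follows from $N'/N=j$, and the second by differentiating in $V$. For (6), use $j(v)\le1/(v+\nu_\star(W))$ in the first integral. ∎

By (5), splitting an interval cannot increase the sum of its gaps. We set $\Gamma(W,\infty)=\sup_V\Gamma(W,V)$.

### B.2 Proof of Theorem 1

Fix $k\ge2$. Write $W=V_{k-1}$ and $V=V_k$, and drop the index from $\Delta,c,r,\gamma$. Let $\eta=\Delta j(V)$, so that $\eta\le r/(1+r)$. Put
$$a=\eta\Delta/2,\qquad b^2=\Delta(1+\eta-\eta^2r/4).$$
With independent standard Gaussians $Z$ and $Z'$, define
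$$Y'=X_\star+\sqrt W Z,\qquad Y=X_\star+(1-a/W)\sqrt WZ+bZ' .$$
Then $Y'\sim\rho_W$, $Y\sim\rho_V$ and $\mathbb E\|Y'-Y\|^2=d(\Delta+2a)$. Gaussian regression on $Y-X_\star$ and Tweedie's formula give
$$\mathbb E[Y'-Y\mid Y]=(\Delta+a)\nabla\log\rho_V(Y).$$
Hence
$$\mathbb E\|Y'-Y-c\nabla\log\rho_V(Y)\|^2=d(\Delta+2a)+\big(c^2-2c(\Delta+a)\big)J(V).$$
Conditioning on $X_\star$ reduces entropy, so
$$H(Y'\mid Y)=H(W)-H(V)+H(Y\mid Y')\ge-\frac d2\int_W^Vj+\frac d2\log(2\pi e\,b^2).$$

Let $\frac d2E_k$ be the expected KL divergence from the law of $Y'$ given $Y$ to the kernel in (1). The last two displays and (5) give
$$E_k-\Gamma(W,V)\le\eta\gamma^2-\eta^2(1+\gamma)-\log\big[(1-\eta)(1+\eta-\eta^2r/4)\big].$$
The bracket is at least $1-z$, where $z=\eta^2(1+r/4)\le5/16$. Since $\eta^2\le r/4$, we have $-\log(1-z)\le z+z^2\le\eta^2+\eta^2r$. Therefore $E_k\le\Gamma+r^3+r\gamma^2$.

For $k=1$, take $Y'=X_\star$ and $Y=X_\star+\sqrt{V_1}Z'$. Again $\eta\le r_1/(1+r_1)\le1/2$. The same computation with $a=0$ and $b^2=\Delta$ gives
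$$E_1-\Gamma\le\eta\gamma^2-\eta-\log(1-\eta)\le r_1\gamma^2+r_1^2 .$$

Glue these couplings into a Markov chain that ends in $p_\star$. By data processing and the chain rule, the error is at most $\mathrm{KL}(\rho_{V_n}\|\varphi_{V_n})+\frac d2\sum_kE_k$. By convexity, the first term is at most $\mathbb E\|X_\star\|^2/(2V_n)$. ∎

### B.3 Proofs of Theorem 2(a), Theorem 3 and Corollary 1

**Lemma 2.** *Let $0=W_0<\dots<W_l=\infty$. Insert into the geometric grid of size $n'$ the $W_i$ in its range, and suppose that $\gamma_k\le r_k$. Then*
$$\mathrm{KL}(p_\star\|\hat p_\star)\le\frac d2\sum_{i=1}^l\Gamma(W_{i-1},W_i)+O\Big(\frac{d\log^3(Kn')}{n'^2}\Big).$$

*Proof.* The initialization term is at most $d/n'^2$, and (6) gives $\Gamma(0,V_1)\le r_1\le n'^{-2}$. Every other step lies in some $[W_{i-1},W_i]$. Finally, $\max_kr_k\lesssim\log(Kn')/n'$ and $\sum_kr_k\lesssim\log(Kn')$. Apply Theorem 1. ∎

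**Proof of Theorem 2(a).** Fix $0=v_0<\dots<v_Q$ and set
$$\ell_i^2=\frac{(v_i-v_{i-1})(\nu(v_i)-\nu(v_{i-1})+2\varepsilon)}{(v_{i-1}+\nu(v_{i-1})-\varepsilon)^2},\qquad\ell_{Q+1}^2=\frac{\nu(\infty)+\varepsilon}{v_Q}.$$
Split $[v_{i-1},v_i]$ into $l_i$ equal parts, and split $[v_Q,\infty)$ into $l_{Q+1}$ parts of equal length in $1/V$. By (6), the gaps sum to at most $\sum_i\ell_i^2/l_i$ throughout $\mathcal P(\nu,\varepsilon)$.

Take $n'=\lceil n^{2/3}\rceil$ and allocate the other $n-n'$ steps proportionally to $\ell_i$. With $f\equiv0$, the schedule of Lemma 2 belongs to $\Theta_n$ for large $n$. It bounds the limit superior by $\frac12(\sum_i\ell_i)^2$. Let $\varepsilon\to0$, refine the partition, and let $v_Q\to\infty$. Then $\sum_i\ell_i\to\Lambda(\nu)$. ∎

**Proof of Theorem 3.** If $f=g/2$, then $\gamma_k\le\Delta_k/(1+V_{k-1})\le r_k$, where for $k=1$ we use $\mathcal J_\star\ge d$. So Lemma 2 applies to both choices of $f$.

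Put $a=\Lambda_K/l$, $\sigma_i=\sinh(ia)$, $j_k=j(W_k)$ and
$$\delta_k=W_k-W_{k-1}=\frac{\sigma_1\tanh\Lambda_K}{\sigma_{l-k}\sigma_{l-k+1}}\qquad(1\le k<l).$$
Since $j_0\le K$ and $\nu_\star\le1$, regrouping (6) gives
$$\prod_{k=1}^le^{\Gamma(W_{k-1},W_k)}\le(1+K\delta_1)\prod_{k=1}^{l-2}\big[(1-\delta_kj_k)(1+\delta_{k+1}j_k)\big]\cdot\big[(1-\delta_{l-1}j_{l-1})(1+W_{l-1})j_{l-1}\big].$$
The first factor equals $\sigma_l\cosh a/\sigma_{l-1}$. With $i=l-k$, the maximum of the $k$th bracket over $j_k$ is
$$\frac{(\delta_k+\delta_{k+1})^2}{4\delta_k\delta_{k+1}}=\frac{\sigma_i^2\cosh^2a}{\sigma_{i-1}\sigma_{i+1}}.$$
The last bracket is at most $(1+W_{l-1})/(4\delta_{l-1})=\frac12\cosh^2a$. The product telescopes to $\cosh^{2l}a$, which proves the upper bound.

For the converse, take $0<x<y$ and $\nu(V)=y(V+x)/(V+y)$. This profile increases from $x$ to $y$, and direct integration gives $\Lambda(\nu)=\operatorname{arccosh}\sqrt{y/x}$. Apply Theorem 2(b) with $x=1/K+\varepsilon$, $y=1-\varepsilon$ and small $\varepsilon$. ∎

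**Proof of Corollary 1.** Let $1+r$ be the ratio of the grid, and let $j_\sigma=1/(v+\sigma^2)$. By (5), integration by parts, and $\int_0^\infty(j_\sigma-vj_\sigma^2)=1$,
$$\sum_{k\ge2}\Gamma(V_{k-1},V_k)\le r\int_0^\infty v(-j'-j^2)=r\int_0^\infty(j-j_\sigma)\big(1-v(j+j_\sigma)\big)\le r\int_0^\infty|j-j_\sigma| .$$
If $\sigma^2$ is the average variance of the target, then $j\ge j_\sigma$, and $H'=J/2$ shows that the last integral is $2\mathcal D/d$. If $\sigma^2$ is the component variance of a mixture, then $j\le j_\sigma$, and the integral is $2/d$ times the mutual information between $X_\star$ and its label. The other terms are bounded as in Lemma 2. ∎

## C Proof of Theorem 2(b)

### C.1 A Random Target

By adding $\varepsilon V/(2+2V)$ to $\nu$ and halving $\varepsilon$, we may assume $\nu'>0$. Choose $U_0\ge2$ such that $\nu(\infty)-\nu(U_0)\le\varepsilon/4$ and $[0,U_0]$ contributes $\Lambda_0\ge\Lambda/2$ to the length. Take $U_0>U_1>\dots>U_L=0$ so that each interval contributes $\Lambda_0/L$. Put
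$$\nu_j=\nu(U_j),\qquad P_j=\nu_{j-1}-\nu_j,\qquad\ell_j=U_{j-1}-U_j .$$
Fix $L$ large enough that $P_j\le\varepsilon/4$ and $U_{j-1}+\nu_{j-1}\le2(U_j+\nu_j)$ for all $j$. Fix a small $0<\omega\le1/(20L)$, further restricted in Lemma 10, and let $\theta=(1-\omega)/2$. We work in dimension
$$m=\lceil10^{12}Ln/\Lambda_0^2\rceil .$$

Define
$$\tau_j(V)=\frac{P_j(V+\nu_j)}{V+\nu_{j-1}},\qquad\psi_j(V)=\frac{\tau_j'(V)}{\tau_j(V)}=\frac1{V+\nu_j}-\frac1{V+\nu_{j-1}} .$$
Layer $j$ has two *families*, $A_j$ and $B_j$, with *thresholds* $a_j$ and $b_j$. The $a_j$ are independent and uniform on the middle third of $[U_j,U_{j-1}]$, and $b_j=U_j+\ell_j/6$. A family with threshold $a$ has intensity $\lambda=(2\pi e\,\tau_j(a))^{-m/2}$. We condition on the thresholds except when averaging over them explicitly.

Grow a tree of depth $L$ from a root with position $0$ and mass $1$. Let $u$ be a node of depth $j-1$, with position $x_u$ and mass $\mu_u$. Its children in $A_j$ and in $B_j$ are the points of two fresh homogeneous Poisson processes on $\mathbb R^m$ with the above intensities. A child at $x$ has mass $\theta\mu_u\varphi_{P_j}(x-x_u)/\lambda$. Write $\nu_u=\nu_{\mathrm{depth}(u)}$, and let $p_\star$ be the normalization of
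$$q=\sum_{\mathrm{depth}(u)<L}\omega\mu_u\,\mathcal N(x_u,\nu_uI)+\sum_{\mathrm{depth}(u)=L}\mu_u\,\mathcal N(x_u,\nu_uI).$$

We use the Campbell and Mecke formulas for Poisson processes (Last and Penrose, 2017). By the former, the subtree of $u$ has mean $\mu_u\mathcal N(x_u,\nu_uI)$. Order the families as $A_1,B_1,A_2,\dots$, so that their thresholds decrease. Let $q^{(i)}$ be the conditional mean of $q$ given the first $i$ families. In particular, $q^{(0)}=\mathcal N(0,\nu_0I)$.

**Conventions.** Constants $c,C$ may depend on $\nu,\varepsilon,U_0,L,\omega$, but not on $n$, the thresholds or the schedule. The notation $\tilde O$ also hides powers of $\log m$. A quantity is *negligible* if it decays faster than every power of $m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

A *mixture* is a measure $\sum_u\chi_u\mu_u\mathcal N(x_u,\nu_uI)$ with $\chi_u\ge0$, mass at most $2$, and $\chi_{\rm root}\ge\omega$. At a point $y$ and level $V$, put
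$$R_u=\mu_u\varphi_{V+\nu_u}(y-x_u),\qquad p_u=\frac{\chi_uR_u}{\sum_v\chi_vR_v},\qquad s_u=\frac{x_u-y}{V+\nu_u}.$$
Its score is $\bar s=\sum p_us_u$, and its *spread* is $S=\sum p_u\|s_u-\bar s\|^2$. Multiplying each $R_u$ by a function $F_u(y)$ changes the score by
$$\frac{\sum_up_u\big[\nabla F_u+(F_u-1)(s_u-\bar s)\big]}{\sum_up_uF_u}.\tag{7}$$

For a child $v$ of $u$ in layer $j$, Bayes' rule gives $R_v=\theta w_vR_u$, where
$$w_v=\frac{\varphi_{\tau_j(V)}(x_v-z)}\lambda,\qquad z=x_u+\frac{P_j(y-x_u)}{V+\nu_{j-1}} .$$
With $\zeta_v=(x_v-z)/\sqrt{\tau_j(V)}$, we have $\nabla_yw_v=\sqrt{\psi_j}\,w_v\zeta_v$. Sum over the children of $u$ in one family with threshold $a$. Campbell's formula reads
$$\mathbb E\sum_vF(w_v,\zeta_v)=\mathbb E\frac{F(\mathsf w,Z)}{\mathsf w},\qquad\log\mathsf w=D+\frac{m-\|Z\|^2}2,\qquad D=\frac m2\log\frac{\tau_j(a)}{\tau_j(V)},\tag{8}$$
where $Z$ is standard Gaussian. Because the process is homogeneous, the right side does not depend on $y$ or $u$. We write $M_u=\sum_vw_v$ and $G_u=\sum_vw_v\zeta_v$.

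### C.2 Basic Estimates

**Lemma 3.** *Consider two chains of the form (1) with the same start, $c_k\le2\Delta_k$, and scores replaced by fields $b_k$ and $\tilde b_k$. The total variation (TV) distance between their path laws is at most $2\sqrt x$, where*
$$x=\mathbb E\min\Big\{1,\ 4\sum_k\Delta_k\|b_k(Y_k)-\tilde b_k(Y_k)\|^2\Big\}$$
*is computed along the first chain.*

*Proof.* Let a third chain use $\tilde b$ as long as the running sum, including the current step, is at most $1$, and use $b$ afterwards. The KL divergence from the first chain to the third is at most $x/2$, so their TV distance is at most $\sqrt x/2$. The third chain switches with probability at most $x+\sqrt x/2$, and otherwise agrees with the second. ∎

**Lemma 4.** *Every mixture satisfies*
$$\sum_up_u\|s_u\|^2\le C\Big(\frac m{V+1}+\frac{\|y\|^2}{(V+1)^2}\Big).$$
*Suppose a chain with schedule in $\Theta_n$ uses the score of $q^{(0)}$ above $U_0$ and scores of mixtures at the other levels. Then w.o.p. all its states are* tame, *meaning that $\|Y_k\|^2\le Cm(V_k+1)$.*

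*Proof.* By Jensen's inequality,
$$\sum_up_u\frac{\|x_u-y\|^2}{2(V+\nu_u)}\le\log\sum_up_ue^{\|x_u-y\|^2/(2(V+\nu_u))}\le\log\frac{2(2\pi(V+\nu_L))^{-m/2}}{\omega\varphi_{V+\nu_0}(y)} .$$
This gives the first claim.

For $V_k>U_0$, put $x=V_k+\nu_0$ and $x'=V_{k-1}+\nu_0$. By (3), $x'\ge x/2$ and $0\le1-c_k/x\le x'/x$. If the centered Gaussian $Y_k$ has variance at most $2x$, then $Y_{k-1}$ has variance at most $2x'^2/x+\Delta_k\le2x'$. The remaining steps have $\sum c_k\le2U_0$, and their noise has partial sums of norm $O(\sqrt m)$ w.o.p. The first claim and the discrete Grönwall inequality finish the proof. ∎

The Grönwall argument also applies from any tame state at a level at most $U_0$. With a larger constant, it gives tameness w.o.p. and $\mathbb E\|Y_k\|^2=O(m)$. The estimates below hold for any fixed constant in the definition of tameness.

Put $\delta_m=m^{-1/2}\log m$.

**Lemma 5.** *Consider one parent and one family with threshold $a$.*

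*(i) If $a+\delta_m\le V\le\infty$, then $\mathbb E|M_u-1|$ and $\mathbb E\|G_u\|$ are negligible.*

*(ii) If $V\le a-\delta_m$ and $Q_v\ge0$ are independent marks of mean one, then $\sum_vw_vQ_v$ is negligible w.o.p.*

*Proof.* In both cases $|D|\ge c\sqrt m\log m$. By (8), the points with $|\|\zeta_v\|^2-m|>c\sqrt m\log m$ contribute a negligible first moment.

In (i), the other points have $w_v\le e^{-\sqrt m}$. Their two sums therefore have negligible variance, and their means are $1$ up to a negligible error and $0$, respectively. In (ii), the other points have $w_v\ge e^{\sqrt m}$, so their expected number is at most $e^{-\sqrt m}$. ∎

At $V=\infty$, we have $\theta w_v=\mu_v/\mu_u$. Applying (i) family by family shows that, w.o.p. and up to negligible errors,
$$\text{each }q^{(i)}\text{ has mass }1,\quad\text{and the subtrees of each family in layer }j\text{ have total mass }\tfrac12(1-\omega)^j\text{ in }q.\tag{9}$$

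The *staged chain* is (1) with the score at level $V$ taken from $q^{(i)}$, where $i$ counts the thresholds greater than $V-\delta_m$.

**Lemma 6.** *The TV distance between the paths of the staged chain and of the sampler for $p_\star$ has expectation $o(1)$.*

*Proof.* Passing from $q^{(i-1)}$ to $q^{(i)}$ multiplies the term of each parent by $F_u=1+\theta(M_u-1)/\chi_u\ge\omega$. Suppose the $i$th family is not yet in use at level $V_k$. Given the earlier families, it is independent of the staged state $Y_k$. By (7) and Lemmas 4 and 5(i), the change in score at $Y_k$, multiplied by $\sqrt{V_k+1}$, is negligible w.o.p. Sum over $i$ and $k$, and apply Lemma 3. ∎

### C.3 Short Lists

**Lemma 7.** *Fix $j$. W.o.p., the following holds for all tame $(y^\circ,V^\circ)$ with $V^\circ\le U_{j-1}$. There is a set $\mathcal L$ of $\tilde O(1)$ nodes, each with $\|x_u\|\le\sqrt m\log m$, such that under $q^{(2j-2)}$,*
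$$\sum_{u\notin\mathcal L}p_u\le e^{-cm}\qquad\text{whenever }\|y-y^\circ\|\le m^{1/4}\text{ and }|V-V^\circ|\le m^{-1/4}.$$

*Proof.* Discard the nodes with $\|x_u\|>\sqrt m\log m$, together with their descendants. Their expected mass is at most $e^{-cm\log^2m}$. All Gaussian densities involved are at most $e^{Cm}$, and $R_{\rm root}\ge e^{-Cm}$. Hence the discarded posterior weight is w.o.p. uniformly exponentially small.

For a retained node, $\log R_u$ varies by $o(m)$ on neighborhoods of twice the stated size. It thus suffices to treat a net of $e^{O(m\log m)}$ points $(y,V)$ with $V\le U_{j-1}$.

Fix such a point and a node $u$ of depth less than $j-1$. The subtree of a child $v$ contributes $T_vR_u$ to the density, where $T_v=\theta w_vQ_v$ and the $Q_v$ are independent marks of mean one. Both families of children have $D\ge cm$. For a fixed $\vartheta<1$ close to $1$, Jensen's inequality and (8) give
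$$\mathbb E\sum_vT_v^\vartheta\le2e^{-(1-\vartheta)cm}\big(e^{\vartheta-1}/\vartheta\big)^{m/2}\le e^{-2c_1m}$$
with $c_1>0$.

The Poisson sum $\Xi_u=\sum_v\min\{1,e^{c_1m}T_v\}$ therefore has mean at most $e^{-c_1m}$. Its terms lie in $[0,1]$, so the exponential formula gives $\mathbb Ee^{c_1m\Xi_u}\le e$. Thus
$$\mathbb P(\Xi_u>\log^2m)\le e^{1-c_1m\log^2m}.$$
The expected number of retained nodes is $e^{O(m\log m)}$. By a union bound, w.o.p. $\Xi_u\le\log^2m$ for all retained $u$ and all net points.

Call $v$ heavy if $T_v>e^{-c_1m}$. Each retained node has at most $\log^2m$ heavy children. Its other children contribute at most $R_ue^{-c_1m}\log^2m$, while the whole density is at least $\omega R_u$. Take $\mathcal L$ to be the root and the retained nodes reached from it through heavy children. ∎

### C.4 Crossing a Threshold

The *window* of $A_j$ is the set of steps $\mathcal K_j=\{k:|V_k-a_j|<\delta_m\}$. In it, the staged chain uses $q^{(2j-1)}$.

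Let $\beta(V)=\mathbb P(\mathsf w\le1)$ in (8), with $a=a_j$. The *reference chain* enters the window at the same state as the staged chain. It uses $q^{(2j-2)}$ with all weights at depth $j-1$ multiplied by $1-\theta+\theta\beta(V)\in[\frac12,1]$. It does not depend on the points of $A_j$.

In this subsection, we condition on a tame entry state and on the first $2j-2$ families. We assume that these satisfy Lemma 7 and that $q^{(2j-2)}$ has mass at most $2$. Let $S_k$ be the spread along the reference chain. We first show that this chain is seldom undecided between earlier codewords.

**Lemma 8.** $\ \mathbb E\sum_{k\in\mathcal K_j}\log(1+\Delta_kS_k)=\tilde O(m^{0.4})$.

*Proof.* Cut the window into $\tilde O(m^{0.4})$ intervals of length $m^{-0.9}$. We show that the steps starting in one interval contribute $\tilde O(1)$. Since $\mathbb ES_k=O(m)$, the last of these steps contributes $O(\log m)$, and events of negligible probability can be ignored. We omit that step.

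*Linearization.* Condition on the first state $(y^\circ,V^\circ)$ in the interval, and take its list $\mathcal L$. The accumulated drift is $O(m^{-0.4})$ w.o.p. By Gaussian concentration, w.o.p.
$$\|Y_k-y^\circ\|=O(m^{0.05}),\qquad\|Y_k-y^\circ\|^2=m(V^\circ-V_k)+O(m^{-0.35}).$$
Let $s^\circ_{u,k}=(x_u-y^\circ)/(V_k+\nu_u)$. Then
$$\log R_u(y,V_k)=\log R_u(y^\circ,V_k)+\langle s_{u,k}^\circ,y-y^\circ\rangle-\frac{\|y-y^\circ\|^2}{2(V_k+\nu_u)} .$$
Keep only $u\in\mathcal L$, and replace $\|y-y^\circ\|^2$ by $m(V^\circ-V_k)$. The log density becomes a convex function
$$\Psi_k(y)=\log\sum_{u\in\mathcal L}\exp\big(\kappa_{u,k}+\langle s^\circ_{u,k},y-y^\circ\rangle\big)$$
with deterministic $\kappa_{u,k}$.

Along the reference chain, this changes the listed weights by factors $1+O(m^{-0.35})$ and the component scores by $O(m^{0.05})$. Since $\|s^\circ_{u,k}\|=\tilde O(\sqrt m)$, w.o.p.
$$\|\bar s-\nabla\Psi_k\|=\tilde O(m^{0.15}),\qquad S_k\le4\operatorname{tr}\nabla^2\Psi_k+O(m^{0.1}).$$
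By Lemma 3, the chain driven by $\nabla\Psi_k$ is within TV distance $\tilde O(m^{-0.3})$ of the reference chain on this interval. The sum $\sum_k\log(1+\Delta_k\operatorname{tr}\nabla^2\Psi_k)$ is always $\tilde O(m^{0.1})$. It therefore suffices to bound its mean under the linearized chain.

*Entropy.* Project the linearized chain onto the span of $\{x_u-y^\circ:u\in\mathcal L\}$. The projection is a Markov chain of dimension at most $|\mathcal L|$. The steps up to and including the first with $\Delta_k>m^{-3}$ contribute $O(\log m)$ to the sum. After that step, the entropy of the projection is at least $-C|\mathcal L|\log m$.

The map $y\mapsto y+c_k\nabla\Psi_k(y)$ is a diffeomorphism, and adding independent noise does not decrease entropy. Each later step thus raises the entropy by at least
$$\mathbb E\log\det(I+c_k\nabla^2\Psi_k)\ge\mathbb E\log(1+\Delta_k\operatorname{tr}\nabla^2\Psi_k).$$
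The final projected displacement has second moment $O(1)$, so its entropy is at most $C|\mathcal L|$. Hence the sum has mean $\tilde O(1)$. ∎

Let $n_j$ count the levels $V_k$ in $(U_j,U_{j-1}]$.

**Lemma 9.** *Averaged over the points of $A_j$, the TV distance between the staged and reference paths through the window is at most a number $\Pi_j(a_j)$ that depends only on $a_j$, $n$ and the schedule. If $n_j\le2n/L$ and $n$ is large, then $\mathbb E\,\Pi_j(a_j)\le1/10$.*

*Proof.* Apply (7) with $F_u=(1-\theta+\theta M_u)/(1-\theta+\theta\beta)\ge\frac12$ at depth $j-1$, and $F_u=1$ elsewhere. The $k$th term in Lemma 3 is at most $\mathrm I_k+\mathrm{II}_k$, where
$$\mathrm I_k=32\Delta_k\psi_j\Big\|\sum_up_uG_u\Big\|^2,\qquad\mathrm{II}_k=32\Delta_k\Big\|\sum_up_u(M_u-\beta)(s_u-\bar s)\Big\|^2 .$$
The sums run over depth $j-1$. We first estimate both terms at a fixed tame reference state.

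*The first term.* Let
$$\varrho(x)=\mathbb E\exp\big(-|x+(m-\|Z\|^2)/2|\big).$$
This function is log-concave, has integral $2$, and has maximum $O(m^{-1/2})$. Hence $\hat\varrho(x)=\sup_{|t|\le4\log m}\varrho(x+t)$ has integral at most $3$. By (8), for $t>0$,
$$\mathbb E\sum_v\min\{1,t^2w_v^2\}=t\,\varrho(D+\log t).\tag{10}$$

A Poisson sum of vectors $\xi$ with symmetric intensity satisfies $\mathbb E\min\{1,\|\sum\xi\|^2\}\le\mathbb E\sum\min\{1,\|\xi\|^2\}$. To see this, separate the terms of norm greater than $1$ and take the variance of the rest.

Put $B_k=8\sqrt{\Delta_k\psi_jm}$. Points with $\|\zeta_v\|^2>2m$ contribute negligibly. By Lemma 7, parents with $B_kp_u<m^{-4}$ contribute $O(m^{-3})$. Applying (10) with $t=B_kp_u$ to the other parents gives
$$\mathbb E\min\{1,\mathrm I_k\}\le B_k\,\hat\varrho(D)+O(m^{-3}).$$

On $[U_j,U_{j-1}]$, we have $\psi_-\le\psi_j\le4\psi_-$, where $\psi_-=P_j/(U_{j-1}+\nu_{j-1})^2$. Also $\partial D/\partial a_j\ge m\psi_-/2$, and $a_j$ has density $3/\ell_j$. So the average of $\hat\varrho(D)$ over $a_j$ is at most $18/(m\ell_j\psi_-)$.

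By Cauchy–Schwarz, $\sum\sqrt{\Delta_k}\le\sqrt{n_j\ell_j}+\sqrt{U_0}$ over the $n_j$ steps, and $\Lambda_0/L\le2\sqrt{\ell_j\psi_-}$. The averaged total of the first terms is therefore at most
$$288\sqrt{\frac{n_j}{m\ell_j\psi_-}}+o(1)\le576\,\frac L{\Lambda_0}\sqrt{\frac{n_j}m}+o(1).$$
If $n_j\le2n/L$, this is less than $10^{-3}$ for large $n$.

*The second term.* Split the points at $w_v=1/t$. The sum of the smaller weights has mean $\mathbb P(\mathsf w\le1/t)$, which differs from $\beta$ by at most $C|\log t|/\sqrt m$. Together with (10), this gives
$$\mathbb E\min\{1,t^2(M_u-\beta)^2\}\le Ct(1+|\log t|)/\sqrt m .$$

Parents outside $\mathcal L$ contribute a negligible first moment to the sum in $\mathrm{II}_k$. The rest of that sum has norm at most $\sqrt{S_k}\max_{u\in\mathcal L}|M_u-\beta|$. Hence
$$\sum_{k\in\mathcal K_j}\mathbb E\min\{1,\mathrm{II}_k\}\le\tilde O(m^{-1/2})\sum_{k\in\mathcal K_j}\mathbb E\sqrt{\Delta_kS_k}+o(1).$$
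Use $x\le(1+x)\log(1+x)$, Cauchy–Schwarz and Lemma 8. The right side is at most
$$\tilde O(m^{-0.3})\Big(\sum_{k\in\mathcal K_j}(1+Cm\Delta_k)\Big)^{1/2}+o(1).$$
Only levels below $U_0$ can lie in the window, and each does so with probability $O(\delta_m)$. The inner sum therefore averages to $\tilde O(\sqrt m)$, and the whole expression averages to $o(1)$.

Both bounds depend only on $a_j$, $n$ and the schedule. Lemma 3 and Jensen's inequality give $\mathbb E\,\Pi_j(a_j)\le2\sqrt{10^{-3}+o(1)}\le1/10$. ∎

### C.5 The Profile of the Target

**Lemma 10.** *If $\omega$ is small enough, then $p_\star\in\mathcal P(\nu,\varepsilon)$ with probability $1-o(1)$.*

*Proof.* Fix $V$. Weight the law of the tree by the mass of $q$, choose a component according to its weight, and draw $Y$ from that component convolved with $\varphi_V$.

By Mecke's formula, this joint law can be generated as follows. A path leaves the root. At each depth less than $L$, it stops with probability $\omega$, or enters either family with probability $\theta$, moving by $\mathcal N(0,P_jI)$ in layer $j$. Unconditioned Poisson subtrees are then attached to all nodes of the path. Under this law, $Y\sim\varphi_{V+\nu_0}$, and each $w_v$ on the path has the law of $\mathsf w$ in (8).

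Let $R^*$ be the largest $R_v$ on the path. The density $(q*\varphi_V)(Y)$ is at least $\omega R^*$. Given the path and $Y$, its mean is at most $(L+1)R^*$. The numbers $D$ along the path are first positive and then negative, because the thresholds decrease. Therefore, in $L^1$,
$$-\log(q*\varphi_V)(Y)=\frac m2\log\big(2\pi e(V+\nu_0)\big)-\sum_{\rm path}D^++o(m).$$
Integrating over the component and $Y$, and using (9), we obtain in probability
$$H(V)=\frac m2\log\big(2\pi e(V+\nu_0)\big)-\sum_{i=1}^L\frac{(1-\omega)^i}2\big(D_{A_i}^++D_{B_i}^+\big)+o(m).$$

The main term is smooth in a fixed neighborhood of each $U_j$ with $j<L$, and its derivative there does not depend on the thresholds. Since $H$ is concave, we may differentiate:
$$\frac{J(U_j)}m\to\frac1{U_j+\nu_0}+\sum_{i\le j}(1-\omega)^i\psi_i(U_j).$$
At $\omega=0$, the limit telescopes to $1/(U_j+\nu_j)$. For small $\omega$, we thus have $|\nu_\star(U_j)-\nu_j|\le\varepsilon/4$ for all $j<L$, with probability $1-o(1)$.

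Next, $\nu_\star\ge\nu_L$ because $p_\star$ is a convolution with $\varphi_{\nu_L}$. Finally, $\mathbb E\int|\|x\|^2-m\nu_0|\,dq=O(\sqrt m)$, so the second moment of $p_\star$ is $m(\nu_0+o(1))$ in probability. This bounds $\nu_\star$ above by $\nu_0+o(1)$. The monotonicity of $\nu$ and $\nu_\star$ completes the proof. ∎

### C.6 Completion of the Proof

Fix a schedule in $\Theta_n$. Let $\mathcal G=\{j:n_j\le2n/L\}$, so that $|\mathcal G|\ge L/2$. Let $\Phi_j(x)\in[0,1]$ be the fraction of the density $q(x)$ that comes from the subtrees of $A_j$, and put $\Phi=\sum_{j\in\mathcal G}\Phi_j$.

**Coupling the layers.** Run the staged chain. In each window $j\in\mathcal G$, couple its path maximally with the reference path, and let $E_j$ be the event that they differ. The history before this window, including the earlier couplings, uses only the first $2j-2$ families. Given that history and those families, Lemma 9 bounds the probability of $E_j$ by $\Pi_j(a_j)$, outside an event of negligible probability. Since the $a_j$ are independent,
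$$\mathbb E\exp\Big(\sum_{j\in\mathcal G}\mathbf 1_{E_j}\Big)\le\Big(1+\frac{e-1}{10}\Big)^{|\mathcal G|}+o(1).\tag{11}$$

**A missed family is not found later.** We claim that $\Phi_j(Y_0)\mathbf 1_{E_j^c}\to0$ in probability. Consider the chain that is staged before the window, follows the reference chain inside it, and afterwards is staged with all subtrees of $A_j$ deleted. Given the rest of the tree, its states are independent of those subtrees. After the window, all its levels, including $0$, are at most $a_j-\delta_m$.

At each of these states, the deleted subtrees would have negligible posterior weight w.o.p. For parents in the list of Lemma 7, this is Lemma 5(ii). For the other parents, it follows from Markov's inequality. In both cases, we use that the density after deletion is at least $\omega$ times that of $q^{(2j-2)}$.

In particular, $\Phi_j$ is negligible w.o.p. at the endpoint. By Lemma 4 and Cauchy–Schwarz, restoring the subtrees changes the scores negligibly. By Lemma 3, it changes the path law by $o(1)$ in expected TV distance. On $E_j^c$, the restored chain can be taken equal to the staged chain. This proves the claim.

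**A single schedule.** Combining the claim with (11) and Lemma 6 gives
$$\mathbb E\int e^\Phi\,d\hat p_\star\le e^{0.18|\mathcal G|}+o(1).$$
Let $\mathcal E$ be the event that $p_\star\in\mathcal P(\nu,\varepsilon)$ and $\int\Phi_j\,dp_\star\ge0.45$ for every $j$. It does not depend on the schedule. By (9) and Lemma 10, it has probability $1-o(1)$.

The Donsker–Varadhan inequality states that $\mathrm{KL}(p_\star\|\hat p_\star)\ge\int\Phi\,dp_\star-\log\int e^\Phi d\hat p_\star$. With Jensen's inequality, it gives, for large $n$ and uniformly over $\Theta_n$,
$$\mathbb E\big[\mathrm{KL}(p_\star\|\hat p_\star)\mid\mathcal E\big]\ge0.27|\mathcal G|-o(1)\ge L/8 .\tag{12}$$
Thus every schedule has a target in $\mathcal P(\nu,\varepsilon)$ of dimension $m$ with error at least $L/8$.

**All schedules at once.** Allow steps with $\Delta_k=0$, which leave the state unchanged. The parameters $(V_k,c_k)_{k\le n}$ satisfying (3) and $c_k\ge\Delta_k\ge0$ then form a compact set. Inequality (12) holds on all of it, the error being infinite when $V_n=0$.

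The score is continuous in $(V,y)$, so $\hat p_\star$ is weakly continuous in the parameters. The error is therefore nonnegative and lower semicontinuous. By monotone convergence, each parameter has a neighborhood on which the infimum of the error has conditional mean greater than $L/9$. Choose a finite subcover.

Draw independent targets $p^1,\dots,p^R$ conditioned on $\mathcal E$. By the law of large numbers, for some $R$ and some realization, their average error is at least $L/10$ for every schedule.

Take the product $p^1\otimes\dots\otimes p^R$ in dimension $d=Rm$. Fisher informations and second moments add, so this product belongs to $\mathcal P(\nu,\varepsilon)$. The sampler factorizes, so the KL errors add as well. Every schedule in $\Theta_n$ therefore satisfies
$$\frac nd\,\mathrm{KL}(p_\star\|\hat p_\star)\ge\frac{nL}{10m}\ge10^{-14}\Lambda(\nu)^2 .\qquad∎$$
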